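# Causal Estimability for Complex Functional Longitudinal Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous monitoring records treatments and confounders as curves that feed back on each other at every instant. Ying (2025) identified the mean outcome under a treatment regime from such data without modelling assumptions. We ask whether that mean can be estimated consistently at all, and show that in general it cannot. For every regime, every estimator is inconsistent at some fixed study satisfying the identification assumptions, even when complete curves are observed and the inverse probability weight is at most 2.

One further condition restores estimability: that the observed law be dominated by a randomized trial run under a known reference regime. An explicit g-computation estimator is then strongly consistent, with no smoothness, Markov or bounded-weight assumption, from discrete measurements whose number grows at any rate. If a reference regime exists but is unknown, consistent estimation is possible exactly when the target regime is purely atomic before the end of the study.

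## 1 Introduction

Bedside monitors, infusion pumps and glucose sensors produce functional longitudinal data, in which a treatment curve and a covariate curve influence each other continuously. Ying (2025) developed an identification theory for such data. It intervenes on a finite partition of time, lets the mesh shrink, and obtains g-computation, inverse probability weighting and doubly robust formulas in the limit. The theory is nonparametric by design. Estimation is left to future work, along with the question of how the number of measurement times should grow with the sample size.

A question comes before both of these: does any consistent estimator exist? For a point treatment with bounded weights, universally consistent regression supplies one (Stone, 1977). In continuous time, the estimand is a limit of regression functionals, and such a limit need not be estimable. We are not aware of earlier work on this question.

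The answer depends on how the observed law $\mathbb P$ compares with randomized trials. Let $\mathbb G$ be the target regime, and let $\mathbb P_\mu$ be the law of a trial that draws the treatment curve from a regime $\mu$. Assuming no unmeasured confounding, we prove the following.

| Assumption | Is there a consistent estimator? |
|---|---|
| $\mathbb P_{\mathbb G}\ll\mathbb P$ (positivity) | No, for every $\mathbb G$ (Theorem 1) |
| $\mathbb P_{\mathbb G}\ll\mathbb P\ll\mathbb P_\mu$, with $\mu$ known | Yes, for every $\mathbb G$ and $\mu$ (Theorem 2) |
| $\mathbb P_{\mathbb G}\ll\mathbb P\ll\mathbb P_\mu$, with $\mu$ unknown | Exactly when $\mathbb G$ is purely atomic before the final time (Theorem 3) |

The negative results concern pointwise consistency. The law is held fixed, the sample grows without bound, and the estimator still fails to converge to the identified value.

Section 2 reviews related work. Section 3 gives the framework and main results. Section 4 works through Brownian treatments, where square integrability of the drift marks the boundary. Section 5 concludes, and the appendices contain the remaining proofs.

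## 2 Related Work

**Causal Inference in Continuous Time.** For counting processes, Røysland (2011) expressed weighting as a change of measure to a randomized trial, and our domination condition is in that spirit. Rytgaard et al. (2022) constructed efficient estimators under conditions on the nuisance estimators, and Ryalen et al. (2026) studied identification for marked point processes. For general curves, Ying (2024) extended the identification theory to dynamic regimes and proposed an efficient influence curve, without constructing estimators.

**Discretely Observed Processes.** Zhang et al. (2011) showed that randomization in continuous time need not justify a discrete-time analysis. Sun and Crawford (2023) proved that the bias of the discrete g-formula vanishes with the mesh for a linear diffusion. They asked for asymptotically unbiased methods for nonlinear or non-Markov processes. Theorem 2 provides one under positivity and domination.

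**Identification versus Estimation.** Robins and Ritov (1997) showed that, without smoothness or a known propensity score, causal means have no *uniformly* consistent estimator. Pointwise consistent estimators do exist in the point-treatment setting, whereas Theorem 1 excludes them here. Topological criteria for consistency go back to Le Cam and Schwartz (1960) and Dembo and Peres (1994). Our Lemma 2 is a category argument of that kind, adapted to arbitrary measurable estimators.

## 3 Proposed Method

### 3.1 Preparation

Consider a study on $[0,1]$ without death or censoring.

- The treatment $A(t)$ and covariate $L(t)$ are càdlàg processes with values in Polish spaces. A bar denotes history, $\mathscr F_t=\sigma(\bar A(t),\bar L(t))$, and $\mathscr F_{0-}$ is trivial. The observed law is $\mathbb P$. The total variation norm $\|\cdot\|$ is normalized as an $L^1$ norm.
- The outcome is $Y=\nu(L(1))$, with $\nu$ bounded and Borel. Any recorded summary of the covariate curve can be made a component of $L(1)$.
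- The potential covariates are $\bar L_{\bar a}=\Phi(\bar a,U)$. The subject's unobserved type $U$ lies in a standard Borel space, $\Phi$ is jointly measurable, and $\bar L_{\bar a}(t)$ depends on $\bar a$ only through $\bar a(t)$. A *study* consists of $\Phi$ and a joint law of $(U,\bar A,\bar L)$.
- A *regime* $\mu$ is a probability law for $\bar A$. The *$\mu$-trial* $\mathbb P_\mu$ is the law of $(\bar A,\bar L_{\bar A})$ when $\bar A\sim\mu$ is independent of $U$.
- We fix finite grids $\Delta_1\subset\Delta_2\subset\cdots$ that contain $0$ and $1$ and have mesh tending to zero. The points of a grid are $0=t_0<\dots<t_J=1$, and $t_{-1}=0-$.
- A *policy* $\pi$ on a grid draws each $\bar A(t_j)$ from a kernel given $\mathscr F_{t_{j-1}}$. For covariate kernels $k=(k_j)$, we write $\pi\otimes k$ for the law obtained by applying $\pi_0,k_0,\pi_1,k_1,\dots$ in turn. A regime is a policy that ignores covariates.
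- The *response kernels* $k^{(m)}$ on $\Delta_m$ are defined recursively. Start from the law of $U$. At step $j$, let $k_j^{(m)}$ be the law of $\bar L_{\bar a}(t_j)$ under the current law of $U$, and then condition that law of $U$ on the value drawn. An experiment run with policy $\pi$ has observed law $\pi\otimes k^{(m)}$. In particular, $\mathbb P_\mu=\mu\otimes k^{(m)}$.

For a user-specified regime $\mathbb G$, the parameter of interest is
$$\psi=\int\mathbb E\,\nu(L_{\bar a}(1))\,\mathbb G(d\bar a)=\int Y\,d\mathbb P_{\mathbb G}.$$
An *estimator* is a sequence of Borel functions $\hat\psi_n$ of the data from $n$ independent subjects. It is *consistent* over a class if $\hat\psi_n\to\psi$ in probability at each study in the class. It is *strongly consistent* if the convergence is almost sure.

### 3.2 Identification assumptions

**Assumption 1 (Randomization).** There are policies $\pi^{(m)}$ on $\Delta_m$ such that $\|\pi^{(m)}\otimes k^{(m)}-\mathbb P\|\to0$.

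**Assumption 2 (Full consistency).** $\bar L=\bar L_{\bar A}$ almost surely.

**Assumption 3 (Positivity).** $\mathbb P_{\mathbb G}\ll\mathbb P$.

Let $\mathcal M(\mathbb G)$ be the class of studies satisfying all three. The last two are those of Ying (2025). The first says that the study is a limit of sequentially randomized experiments. To compare it with Ying's randomization assumption, put
$$\beta(t,u)=\mathbb E\,\big\|\operatorname{Law}(U\mid\bar A(u),\mathscr F_t)-\operatorname{Law}(U\mid\mathscr F_t)\big\|.$$
If $\pi^{(m)}$ consists of the observed treatment kernels, then
$$\|\pi^{(m)}\otimes k^{(m)}-\mathbb P\|\le\sum_{j=0}^J\beta(t_{j-1},t_j).\tag{1}$$

Ying's assumption controls the same defect for each potential outcome. As printed, it asks only that the defect vanish with the length of the window. That holds even when $A$ is a Brownian motion whose drift is an unrecorded binary confounder, so we use the cumulative form above. Our counterexamples satisfy both forms.

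**Proposition 1 (Identification).** *For a study in $\mathcal M(\mathbb G)$, let $\tilde k^{(m)}$ be the covariate kernels of $\mathbb P$ on $\Delta_m$. Then $\|\mathbb G\otimes\tilde k^{(m)}-\mathbb P_{\mathbb G}\|\to0$. In particular, $\mathbb P$ determines $\psi$.*

This is Proposition 1 of Ying (2025). We include a short proof under the present assumptions.

### 3.3 No consistent estimator exists

**Theorem 1 (Impossibility).** *Let $A$ and $L$ be real valued, and let $Y=\mathbb 1\{L(1)<1\}$. For every regime $\mathbb G$, no estimator based on complete curves is consistent over $\mathcal M(\mathbb G)$. This remains true over the studies in which $A(0)$ is independent of $U$,*
$$\frac{d\mathbb P_{\mathbb G}}{d\mathbb P}\le2,\qquad\text{and}\qquad\sup_t\beta(t,t+\eta)=O(\eta^2).$$

In the construction, each subject has a baseline covariate $W$. The subject first leaves the regime with probability $3/8$, first has an adverse event with probability $3/8$, and otherwise does neither. If the time at which this happens has a density given $W$, then $\psi=1/2$. If that time is a function of $W$, then $\psi=2/5$. No procedure can consistently separate zero conditional noise from small conditional noise.

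For the regime "never treat", the construction needs only a binary treatment that switches at most once. It therefore also applies to classical survival data.

**Corollary 1 (Censored data).** *Suppose one observes $W\in[0,1]$, $\min(T,C)$ and $\mathbb 1\{T\le C\}$, where $T$ and $C$ are independent given $W$ and $\Pr(C>1\mid W)\ge2/5$. No estimator of $\Pr(T>1)$ is consistent over all such laws.*

Thus an average of conditional Kaplan–Meier estimators (Beran, 1981) needs a regularity condition beyond positivity, and so does every competitor.

### 3.4 A consistent estimator under domination

**Assumption 4 (Domination).** $\mathbb P\ll\mathbb P_\mu$ for a reference regime $\mu$.

Let $\mathcal M(\mathbb G,\mu)$ be the studies in $\mathcal M(\mathbb G)$ that satisfy Assumption 4. In this class $\mathbb G\ll\mu$. By Girsanov's theorem, Wiener measure is a reference for Brownian treatments with bounded drift, and the Poisson law is a reference for counting-process treatments with bounded intensity. The covariate response $\Phi$ is unrestricted.

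Domination turns the limit in Proposition 1 into an optimization problem.

**Proposition 2 (Projection formula).** *For a study in $\mathcal M(\mathbb G,\mu)$, the law $\mathbb P_\mu$ minimizes $\mathrm{KL}(\mathbb P\,\|\,\mathbb T)$ over the $\mu$-trials $\mathbb T$ of all possible studies. If the minimum is finite, every minimizer satisfies*
$$\psi=\mathbb E\left[\frac{d\mathbb G/d\mu}{d\mathbb P/d\mathbb T}\,Y\right].$$

The trial is thus a reverse information projection of the observed law (Li, 1999; Larsson et al., 2025). This suggests fitting a trial by maximum likelihood to a finite summary of the curves.

On each state space, fix nested finite Borel partitions that generate the Borel sets. Let $q_m(x)$ be the cell containing $x$ at level $m$. Choose the covariate cells so that $\nu$ varies by at most $1/m$ on each, and let $\nu_m$ assign to each cell one value that $\nu$ takes there.

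**Definition 1 (Code).** A *code of level $m$* is a word $(\alpha_0,\lambda_0,\dots,\alpha_J,\lambda_J)$ indexed by $\Delta_m$. Here $\lambda_j=q_m(L(t_j))$, and $\alpha_j$ is a finite-valued Borel function of $\bar A(t_j)$ that determines $q_m(A(t_j))$. Its *defect* is
$$d_\mu=\sum_{j=1}^J\mathbb E_\mu\big\|\mu(\alpha_j\in\cdot\mid\bar A(t_{j-1}))-\mu(\alpha_j\in\cdot\mid\alpha_{<j})\big\|.$$

The defect measures the treatment history that the code has lost. A covariate carrying that information would look like feedback, as in Sims (1971). The defect depends only on $\mu$, so it can be made small before any data are seen. For each $m$, Lemma 3 gives a code with $d_\mu\le1/m$ that uses finitely many times from $\bigcup_r\Delta_r$. Fix these codes.

**Definition 2 (Coded g-computation).** Suppose $n$ subjects are measured on $\Delta_{p_n}$. Let $m_n$ be the largest $m\le n$ whose code uses only these times and has at most $\sqrt n$ possible words. With this code, set
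$$\hat\psi_n=\sum_{\alpha,\lambda}\nu_{m_n}(\lambda_J)\,\mathbb G(\alpha)\prod_{j=0}^J\hat k_j(\lambda_j\mid\alpha_{\le j},\lambda_{<j}).\tag{2}$$
Here $\hat k_j$ is the empirical conditional frequency, taken to be uniform when the conditioning cell is empty. If no level qualifies, set $\hat\psi_n=0$.

**Theorem 2 (Universal consistency).** *For every $\mathbb G$, every $\mu$ and every sequence $p_n\to\infty$, the estimator (2) is strongly consistent over $\mathcal M(\mathbb G,\mu)$.*

No relation between the sample size and the number of measurement times is needed. The weights may be unbounded, and the divergence in Proposition 2 may be infinite.

### 3.5 An unknown reference regime

Write $\mathcal M_{\rm dom}(\mathbb G)=\bigcup_\mu\mathcal M(\mathbb G,\mu)$. Call $\mathbb G$ *atomic before the end* if the law of $\bar A(t)$ under $\mathbb G$ is purely atomic for every $t<1$.

**Theorem 3 (Dichotomy).**

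1. *If $\mathbb G$ is atomic before the end, some estimator based on complete curves is strongly consistent over $\mathcal M_{\rm dom}(\mathbb G)$.*
2. *Otherwise, in the setting of Theorem 1, no estimator is consistent over $\mathcal M_{\rm dom}(\mathbb G)$. This remains true under the restrictions in Theorem 1 together with $d\mathbb P/d\mathbb P_\mu\le3$.*

Deterministic regimes and their countable mixtures fall under the first case. A regime that draws a dose or a treatment time from a density during follow-up falls under the second.

## 4 Example: Brownian Treatments

The studies behind Theorem 1 involve jumps. The next result shows a second obstruction, in which all curves are continuous.

Let $\mathbb G$ be Wiener measure and $Y=\mathbb 1\{L(1)<1\}$. Consider the studies in $\mathcal M(\mathbb G)$ with
$$A(t)=B(t)+\int_0^tb(s)\,ds.$$
Here $B$ is a Brownian motion and $b$ is progressively measurable, in a filtration for which $U$ is known at time zero.

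**Theorem 4.** *A strongly consistent estimator exists over the studies with $\int_0^1b^2<\infty$ almost surely. No consistent estimator exists over those with $\int_0^1|b|^p<\infty$ almost surely for every $p\in[1,2)$.*

*Proof.* If $\int b^2<\infty$ almost surely, the law of $A$ is absolutely continuous with respect to Wiener measure (Liptser and Shiryaev, 2001, Section 7.1). Applied conditionally on $U$, this gives $\mathbb P\ll\mathbb P_{\mathbb G}$, so Theorem 2 applies with $\mu=\mathbb G$. We prove the second statement in four steps.

**Step 1: the observed laws.** The functions $h_i=2^{i/2}\mathbb 1_{(2^{-i},2^{1-i}]}$, $i\ge1$, are orthonormal. For $\theta\in\{0,1\}^{\mathbb N}$, put $b_\theta=\sum_i\theta_ih_i$, which lies in $L^p$ for every $p<2$. Let $D\in\{0,1\}$ be a fair coin independent of $B$, and let $\mathbb P^\theta$ be the law of
$$A(t)=B(t)+D\int_0^tb_\theta,\qquad L(t)=Dt.$$

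**Step 2: finitely many ones.** Take $U=D$ and $L_{\bar a}(t)=Ut$. The drift vanishes on some interval $[0,\epsilon]$, and $U$ is $\mathscr F_t$-measurable for $t>0$. Hence $\beta(t,t+\eta)=0$ for $\eta\le\epsilon$. Positivity follows from the Cameron–Martin theorem. Here $\psi=1/2$.

**Step 3: infinitely many ones.** Let $\chi(\bar a)$ be the indicator that the averages of $\int h_i\,da$, taken along the indices with $\theta_i=1$, converge to 1. It is determined by $\bar a(t)$ for every $t>0$. Take $U$ constant and $L_{\bar a}(t)=t\chi(\bar a)$, so that $\beta\equiv0$. By the strong law, $\chi(\bar A)=D$ under $\mathbb P^\theta$, and $\chi=0$ under $\mathbb G$. So Assumption 2 holds, $\mathbb P^\theta\ge\mathbb P_{\mathbb G}/2$, and $\psi=1$.

**Step 4: no test separates the cases.** The map $\theta\mapsto\mathbb P^\theta$ is injective. It is weakly continuous because $\sum_i\int h_i<\infty$, so it is a homeomorphism onto a compact set $\Lambda$. Let $\Lambda_1$ correspond to the sequences with finitely many ones, and $O_r$ to those with at least $r$ ones.

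Given a finitely supported $\theta$, insert ones at positions $N+1,\dots,N+r$ beyond its support. As $N\to\infty$, the resulting laws converge weakly to $\mathbb P^\theta$. Their densities with respect to $\mathbb P^\theta$ have second moment $(1+e^r)/2$.

A consistent estimator would have $\Pr(\hat\psi_n<3/4)\to1$ on $\Lambda_1$. Lemma 2 then gives a study from Step 3 with $\limsup_n\Pr(\hat\psi_n<3/4)=1$, although $\psi=1$ there. ∎

## 5 Conclusion

Randomization, consistency and positivity identify the causal mean in a functional longitudinal study, but they do not make it estimable. Domination by a trial with a known regime does, even from discrete measurements. Knowledge of that regime can be dropped exactly when the target is atomic before the end.

The estimator (2) establishes existence, and its level grows too slowly for routine use. We give no rate, and the results of Robins and Ritov (1997) indicate that uniform rates need further structure. Our positive results do not treat terminal events or regimes that depend on covariates. Both are natural next steps.

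## Appendix A: Auxiliary Results

We use three standard facts. Let $K$ and $K'$ be laws built from finite sequences of kernels $K_j$ and $K_j'$ on standard Borel spaces.

- **(F1)** $\|K-K'\|\le\sum_j\mathbb E_K\|K_j-K_j'\|$. This follows by replacing the kernels one at a time, starting from the last.
- **(F2)** Let $f_j$ be a jointly measurable density of the absolutely continuous part of $K_j'$ with respect to $K_j$. Then $\prod_jf_j$ is the density of the absolutely continuous part of $K'$ with respect to $K$.
- **(F3)** For $\sigma$-fields $\mathscr S\subset\mathscr S'$, we have $\|f-\mathbb E(f\mid\mathscr S')\|_1\le2\|f-\mathbb E(f\mid\mathscr S)\|_1$.

The first lemma is related to the Hellinger criteria for convergence in variation (Jacod and Shiryaev, 2003, Chapter V). All its objects depend on a suppressed index, and the number of kernels may grow with that index.

**Lemma 1 (Stability).** *Suppose $\|\tilde\pi\otimes\tilde k-\pi\otimes k\|\to0$. Let $\pi^*$ be policies such that $\pi^*\otimes k$ is contiguous to $\pi\otimes k$. Then $\|\pi^*\otimes\tilde k-\pi^*\otimes k\|\to0$.*

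*Proof.* Put $x=\prod_jd\tilde k_j/dk_j$ and $y=\prod_jd\tilde\pi_j/d\pi_j$, using absolutely continuous parts. Under $\pi\otimes k$, both have mean at most 1. By (F2), $\mathbb E|xy-1|\to0$. Hence
$$\mathbb E(\sqrt x-\sqrt y)^2\le2-2\,\mathbb E\sqrt{xy}\to0.$$
Together with $xy\to1$, this gives $x\to1$ in probability. By contiguity, the same holds under $\pi^*\otimes k$. Since $\pi^*\otimes\tilde k\ge x\cdot(\pi^*\otimes k)$, the distance in question is at most $2\,\mathbb E_{\pi^*\otimes k}(1-x)^+\to0$. ∎

**Lemma 2 (Category argument).** *Let $\Lambda$ be a weakly closed set of probability laws on a Polish space. Let $\Lambda_1\subset\Lambda$ be nonempty, and let $O_1,O_2,\dots$ be relatively open in $\Lambda$. Suppose that for each $\xi\in\Lambda_1$ and each $r$ there are $\xi_N\in\Lambda_1\cap O_r$ such that $\xi_N\to\xi$ weakly, $\xi_N\ll\xi$, and $d\xi_N/d\xi$ is bounded in $L^2(\xi)$.*

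*If Borel tests $\varphi_n\in[0,1]$ satisfy $\int\varphi_n\,d\xi^{\otimes n}\to1$ for every $\xi\in\Lambda_1$, then some $\xi\in\bigcap_rO_r$ has $\limsup_n\int\varphi_n\,d\xi^{\otimes n}=1$.*

*Proof.* For fixed $n$, the laws $\xi_N^{\otimes n}$ converge weakly to $\xi^{\otimes n}$ and have densities bounded in $L^2(\xi^{\otimes n})$. Bounded continuous functions are dense in this space. So the integral of every bounded Borel function converges.

Give $\Lambda$ a complete metric for weak convergence. We choose inductively

- laws $\xi^{(r)}\in\Lambda_1$,
- nested closed balls in $\Lambda$, the $r$th centred at $\xi^{(r)}$, contained in $O_r$ and of radius in $(0,1/r]$,
- increasing integers $n_r$ and upper semicontinuous functions $0\le u_r\le\varphi_{n_r}$,

such that
$$\int u_i\,d(\xi^{(r)})^{\otimes n_i}>1-1/i\qquad(i\le r).\tag{3}$$

Start from any $\xi^{(0)}\in\Lambda_1$. At stage $r$, apply the hypothesis to $\xi^{(r-1)}$. For large $N$, the law $\xi_N$ lies in the interior of the previous ball and retains the finitely many inequalities already obtained. Call it $\xi^{(r)}$, and choose a small ball around it.

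Next choose $n_r>n_{r-1}$ so that $\varphi_{n_r}$ has mean above $1-1/r$ under this law. By Lusin's theorem, $\varphi_{n_r}$ is continuous on a compact set of nearly full measure. Let $u_r$ equal $\varphi_{n_r}$ on that set and zero elsewhere. For a large enough set, (3) holds.

The centres converge to some $\xi\in\bigcap_rO_r$. The portmanteau theorem and (3) give $\int\varphi_{n_i}\,d\xi^{\otimes n_i}\ge1-1/i$ for every $i$. ∎

**Lemma 3 (Refinement).** *Given $\mu$, any code of level $m$ can be refined so that $d_\mu\le1/m$. The refinement leaves $\alpha_J$ unchanged and adjoins to the other treatment letters finitely many values $q_r(A(t))$ with $t\in\Delta_r$.*

*Proof.* Work backwards through $j=J,\dots,1$, with $\alpha_j$ already fixed. By right continuity, the $\sigma$-fields
$$\sigma\big(q_r(A(t)):t\in\Delta_r,\ t\le t_{j-1}\big),\qquad r\ge m,$$
increase to $\sigma(\bar A(t_{j-1}))$. By martingale convergence, for large $r$ the conditional law of $\alpha_j$ given this $\sigma$-field is within $1/(2mJ)$, in mean, of its law given $\bar A(t_{j-1})$. Adjoin these values to $\alpha_{j-1}$. By (F3), the $j$th term of $d_\mu$ is at most $1/(mJ)$, however the earlier letters are refined afterwards. ∎

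## Appendix B: Proofs

### B.1 Proof of inequality (1) and Proposition 1

The quantity $\beta(t,u)$ is the mean distance between the conditional law of $(U,\bar A(u))$ given $\mathscr F_t$ and the product of its marginals. By symmetry,
$$\beta(t,u)=\mathbb E\,\big\|\operatorname{Law}(\bar A(u)\mid U,\mathscr F_t)-\operatorname{Law}(\bar A(u)\mid\mathscr F_t)\big\|.\tag{4}$$
Applying (F1) to $(U,\bar A(t_0),\dots,\bar A(t_J))$ gives (1).

For the proposition, Assumptions 1 and 3 show that $\mathbb G\otimes k^{(m)}=\mathbb P_{\mathbb G}$ is contiguous to $\pi^{(m)}\otimes k^{(m)}$. Apply Lemma 1 with $\tilde\pi\otimes\tilde k=\mathbb P$ and $\pi^*=\mathbb G$. ∎

### B.2 Proof of Theorem 1 and Corollary 1

**Step 1: a testing problem.** Fix a nondegenerate compact interval $I\subset(0,1)$. Let $\Lambda$ be the laws of $(W,\tau)$ on $[0,1]\times I$ under which $W$ is uniform. Let $\Lambda_1$ consist of those whose density is constant on the cells of some finite rectangular grid. Put
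$$O_r=\{\xi\in\Lambda:\mathbb E_\xi|\tau-f(W)|<1/r\text{ for some continuous }f\}.$$
These sets are open. Their intersection $\Lambda_0$ consists of the laws under which $\tau=f(W)$ for some Borel function $f$.

We verify the hypothesis of Lemma 2. Let $\xi\in\Lambda_1$ have density $h$. Cut $I$ into equal intervals $I_1,\dots,I_r$, and set $\rho_i(w)=\int_{I_i}h(w,t)\,dt$. Let $i_N(w)$ be the index $i$ for which the fractional part of $Nw$ lies in $[\sum_{l<i}\rho_l(w),\sum_{l\le i}\rho_l(w))$. Define
$$h_N(w,t)=h(w,t)\,\frac{\mathbb 1\{t\in I_{i_N(w)}\}}{\rho_{i_N(w)}(w)}.$$

This is the density of a law in $\Lambda_1$. That law lies in $O_r$, because $\tau$ is within $1/(2r)$ of a step function of $W$. The $\rho_i$ take finitely many values, so $h_N$ is at most a constant multiple of $h$, uniformly in $N$. On each interval where the $\rho_i$ are constant, $\mathbb 1\{i_N=i\}\to\rho_i$ weakly in $L^2$. Hence the laws converge weakly to $\xi$, and Lemma 2 applies.

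**Step 2: the studies.** Choose $c\ne0$ such that, $\mathbb G$-almost surely, the path has no jump of size $c$. Only countably many values are excluded, because the jumps can be enumerated by countably many random variables. Let $\zeta(\bar a)$ be the time of the first jump of size $c$, or $\infty$ if there is none.

Fix $\xi\in\Lambda_0\cup\Lambda_1$. Draw $A^0\sim\mathbb G$ independently of $(W,S,V)$. Here $W$ is uniform, and $S,V\in I\cup\{\infty\}$ are independent given $W$, with the following laws.

- If $\xi\in\Lambda_1$, both have conditional survival function $\{1-\tfrac34\,\xi(\tau\le t\mid W)\}^{1/2}$.
- If $\xi\in\Lambda_0$, then $S=f(W)$ with probability $3/8$, and $V=f(W)$ with probability $3/5$. Otherwise each is infinite.

Let the planned path $A^*$ equal $A^0$ before $S$ and the constant $A^0(S-)+c$ from $S$ onwards. The treatment received is $A=A^*$ if $S\le V$, and $A=A^0$ otherwise. Take $U=(W,V)$ and
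$$L_{\bar a}(t)=W+\mathbb 1\{\min(V,\zeta(\bar a))\le t\},\qquad \bar L=\bar L_{\bar A}.$$
Then $\psi=\Pr(V=\infty)$. This equals $1/2$ on $\Lambda_1$ and $2/5$ on $\Lambda_0$.

**Step 3: the assumptions.** The event $S=\infty$ has probability at least $1/2$ given $(A^0,U)$. On it, the data equal $(\bar A^0,\bar L_{\bar A^0})$, whose law is $\mathbb P_{\mathbb G}$. Thus $\mathbb P\ge\mathbb P_{\mathbb G}/2$. Also, $A(0)=A^0(0)$ is independent of $U$.

Fix $0\le t<u$. Let $A'=A^*$ on $\{\min(S,V)>t\}$, and let $A'=A$ elsewhere. We claim that $A'$ is independent of $U$ given $\mathscr F_t$. The following three events belong to $\mathscr F_t$ and cover all cases.

- On $\{\min(S,V)>t\}$, the history is a function of $(U,\bar A^*(t))$ and includes $L(0)$ and $\bar A^*(t)$. The claim follows because $A^*$ is independent of $U$ given $L(0)$.
- On $\{S\le\min(V,t)\}$, the future of $A'$ is constant.
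- On $\{V\le t,\ V<S\}$, we have $A'=A^0$. Its law given $(U,S,\bar A^0(t))$ is $\mathbb G(\cdot\mid\bar A^0(t))$.

The paths $A$ and $A'$ differ on $[0,u]$ only if $t<V<S\le u$. By (4),
$$\beta(t,u)\le4\Pr(t<V<S\le u).$$
The right side is zero on $\Lambda_0$. On $\Lambda_1$, the conditional densities of $S$ and $V$ are bounded by $\|h\|_\infty$, so it is at most $4\|h\|_\infty^2(u-t)^2$. Inequality (1) now gives Assumption 1.

**Step 4: the reduction.** In both families, the three alternatives
$$\{S\le V,\ S<\infty\},\qquad\{V<S\},\qquad\{S=V=\infty\}$$
have probabilities $3/8$, $3/8$ and $1/4$ given $W$. Given $W$ and either of the first two, $\min(S,V)$ has the law of $\tau$ given $W$. The observed curves are a fixed function of $A^0$, $W$, the alternative and $\min(S,V)$. They can therefore be generated from $(W,\tau)\sim\xi$ by one Markov kernel that does not depend on $\xi$.

Given an estimator, let $\varphi_n$ be the conditional probability that $\hat\psi_n>9/20$, given $n$ copies of $(W,\tau)$. If the estimator is consistent on $\Lambda_1$, the mean of $\varphi_n$ tends to 1 there. Lemma 2 then gives a study with $\psi=2/5$ and
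$$\limsup_n\Pr(\hat\psi_n>9/20)=1.$$
This proves Theorem 1.

For Corollary 1, take $T=\min(S,2)$ and $C=\min(V,3)$. The data again arise from $\xi$ through a fixed kernel, and $\Pr(C>1\mid W)\ge2/5$. The probability $\Pr(T>1)$ is $1/2$ on $\Lambda_1$ and $5/8$ on $\Lambda_0$. Apply Lemma 2 to the event that the estimate is below $9/16$. ∎

### B.3 Proof of Proposition 2

Write $R=\mathbb P_\mu$, $Z=d\mathbb P/dR$ and $g=d\mathbb G/d\mu$. Then $\mathbb P_{\mathbb G}=gR$, and $d\mathbb P_{\mathbb G}/d\mathbb P=g/Z$.

Let $e_{r,j}$ be the density of the absolutely continuous part of $\pi^{(r)}_j$ with respect to $\mu(\cdot\mid\bar a(t_{j-1}))$. By (F2) and Assumption 1,
$$F_r:=\prod_je_{r,j}\to Z\quad\text{in }L^1(R).\tag{5}$$
Every $\mu$-trial $\mathbb T$ has the form $\mu\otimes k'$ on $\Delta_r$. Hence $F_r\mathbb T\le\pi^{(r)}\otimes k'$, and $\mathbb E_{\mathbb T}F_r\le1$.

We may assume $\mathbb P\ll\mathbb T$, since otherwise the divergence is infinite. Put $Z'=d\mathbb P/d\mathbb T$. Then $\mathbb E(F_r/Z')\le1$, and Fatou's lemma gives $\mathbb E(Z/Z')\le1$. Therefore
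$$\mathrm{KL}(\mathbb P\,\|\,\mathbb T)=\mathrm{KL}(\mathbb P\,\|\,R)+\mathbb E\log(Z'/Z).$$
By Jensen's inequality, the last term is nonnegative, and it vanishes only if $Z'=Z$ almost surely under $\mathbb P$. Both statements follow. ∎

### B.4 Proof of Theorem 2

A superscript $\circ$ denotes the law of the code word, or of its treatment letters in the case of a regime.

**Lemma 4.** *Fix a study in $\mathcal M(\mathbb G,\mu)$ and a sequence of codes whose levels tend to infinity and whose defects tend to zero. Let $\tilde{\mathbb P}$ be laws on the words with $\|\tilde{\mathbb P}-\mathbb P^\circ\|\to0$, and let $\tilde k$ be any versions of their covariate kernels. Then $\|\mathbb G^\circ\otimes\tilde k-\mathbb P_{\mathbb G}^\circ\|\to0$.*

*Proof.* Keep $R$, $Z$ and $g$ from B.3. Let $\kappa$ be the covariate kernels of $R^\circ$, and put $T=\mu^\circ\otimes\kappa$.

**Step 1: the kernels $\kappa$ give the right target.** Under $R$, the law of $\alpha_j$ given $\mathscr F_{t_{j-1}}$ is $\mu(\alpha_j\in\cdot\mid\bar A(t_{j-1}))$. Conditional Jensen and (F1) give
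$$\|T-R^\circ\|\le d_\mu\to0.\tag{6}$$

Put $\tilde g=\mathbb E_\mu(g\mid\alpha)$, so that $\mathbb G^\circ\otimes\kappa=\tilde gT$. Martingale convergence and (F3) give $\tilde g\to g$ in $L^1(\mu)$. Both $T$ and $R^\circ$ have treatment marginal $\mu^\circ$. Thus for every $M>0$,
$$\|\tilde gT-\mathbb P_{\mathbb G}^\circ\|\le Md_\mu+2\,\mathbb E_\mu(g-M)^++\mathbb E_\mu|\tilde g-g|.$$
Passing to the limit and then letting $M\to\infty$ gives
$$\|\mathbb G^\circ\otimes\kappa-\mathbb P_{\mathbb G}^\circ\|\to0.\tag{7}$$

**Step 2: the kernels $\kappa$ also fit the observed law.** We show that there are policies $\pi$ on the words with
$$\|\pi\otimes\kappa-\mathbb P^\circ\|\to0.\tag{8}$$

Fix $\epsilon>0$. By (5), we can choose a grid $\Delta_r=\{s_0,\dots,s_N\}$ and a constant $M$ such that
$$e_i=\min(e_{r,i},M),\qquad F=\prod_{i=0}^Ne_i$$
satisfy $\mathbb E_R|F-Z|<\epsilon$. Each $e_i$ is a function of $(\bar A(s_i),\bar L(s_{i-1}))$, and $\mathbb E_R(e_i\mid\mathscr F_{s_{i-1}})\le1$.

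Consider codes of level at least $r$. Let $H_i$ collect all letters up to time $s_i$, with $H_{-1}$ empty. Let $C_i$ collect the treatment letters with times in $(s_{i-1},s_i]$, with $C_0=\alpha_0$. Define
$$\tilde e_i=\mathbb E_R(e_i\mid H_{i-1},C_i),\qquad z_i=\sum_v\tilde e_i(H_{i-1},v)\,\mu(C_i=v\mid C_{<i}),$$
with $\tilde e_i=0$ on null cells. Martingale convergence and (F3) give $\tilde e_i\to e_i$ in $L^1(R)$.

Under $T$, the law of $C_i$ given $H_{i-1}$ is $\mu(\cdot\mid C_{<i})$. Its mean distance, under $R$, from the corresponding conditional law of $R^\circ$ is at most $2\|T-R^\circ\|$. Since $\mathbb E_R(\tilde e_i\mid H_{i-1})\le1$, (6) gives $\mathbb E_R(z_i-1)^+\le2Md_\mu$. Therefore
$$\tilde F:=\prod_{i=0}^N\frac{\tilde e_i}{\max(1,z_i)}\to F\quad\text{in }L^1(R),\qquad\tilde F\le M^{N+1}.$$
It follows that
$$\|\tilde FT-\mathbb P^\circ\|\le M^{N+1}d_\mu+\mathbb E_R|\tilde F-Z|\le\epsilon+o(1).$$

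For each history $H_{i-1}$, the numbers
$$\frac{\tilde e_i(H_{i-1},v)\,\mu(C_i=v\mid C_{<i})}{\max(1,z_i)}$$
sum over $v$ to at most 1. Increase them to a probability distribution, and factor it into successive conditional laws for the letters of $C_i$. This defines a policy $\pi$ with $\pi\otimes\kappa\ge\tilde FT$. The mass added is at most $\epsilon+o(1)$, so
$$\|\pi\otimes\kappa-\mathbb P^\circ\|\le2\epsilon+o(1).$$
As $\epsilon$ is arbitrary, (8) follows.

**Step 3: conclusion.** Suppose a sequence of sets of words has probability tending to zero under $\pi\otimes\kappa$. By (8), the same holds under $\mathbb P$. By positivity it holds under $\mathbb P_{\mathbb G}$, and by (7) it holds under $\mathbb G^\circ\otimes\kappa$. So $\mathbb G^\circ\otimes\kappa$ is contiguous to $\pi\otimes\kappa$.

Also, $\|\tilde{\mathbb P}-\pi\otimes\kappa\|\to0$ by (8). Lemma 1 gives $\|\mathbb G^\circ\otimes\tilde k-\mathbb G^\circ\otimes\kappa\|\to0$, and (7) completes the proof. ∎

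We now prove Theorem 2. Each fixed level eventually qualifies in Definition 2, so $m_n\to\infty$. Let $\hat{\mathbb P}_n$ be the empirical law of the words. There are at most $\sqrt n$ words, so the Cauchy–Schwarz inequality gives
$$\mathbb E\|\hat{\mathbb P}_n-\mathbb P^\circ\|\le n^{-1/4}.$$
Changing one subject changes this norm by at most $2/n$. By the bounded differences inequality, it exceeds $n^{-1/4}+\epsilon$ with probability at most $e^{-n\epsilon^2/2}$. By the Borel–Cantelli lemma, it tends to zero almost surely.

On that event, Lemma 4 applies with $\tilde{\mathbb P}=\hat{\mathbb P}_n$, and
$$|\hat\psi_n-\psi|\le\|\nu\|_\infty\,\|\mathbb G^\circ\otimes\hat k-\mathbb P_{\mathbb G}^\circ\|+1/m_n\to0.\qquad∎$$

### B.5 Proof of Theorem 3

**Part 1.** At level $m$, choose a finite set $\mathcal B_m$ of paths on $[0,t_{J-1}]$ with $\mathbb G$-probability at least $1-1/m$. Define a code as follows. For $j<J$, the letter $\alpha_j$ records $q_m(A(t_j))$. It also records which initial segment of a member of $\mathcal B_m$, if any, equals $\bar A(t_j)$. The last letter is $\alpha_J=q_m(A(1))$.

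Let $\hat\psi_n$ be (2) for this code, at the largest level $m_n\le n$ with at most $\sqrt n$ words. This estimator does not use a reference regime. As in B.4, the distance between the empirical and true laws of the words tends to zero almost surely.

Fix a study in $\mathcal M(\mathbb G,\mu)$. For the analysis only, refine the code by Lemma 3 using this $\mu$. Define $\tilde{\mathbb P}$ by drawing an original word from the empirical law, and then drawing its refinement from the true conditional law under $\mathbb P$. The distance from $\tilde{\mathbb P}$ to the true law of the refined word equals the distance just considered. By Lemma 4, formula (2), computed from the kernels of $\tilde{\mathbb P}$, converges to $\psi$ almost surely.

Now take a treatment word arising from a path with $\bar a(t_{J-1})\in\mathcal B_m$. Its original letters up to $j$ determine $\bar a(t_{\min(j,J-1)})$. Since $\alpha_J$ was not refined, they also determine the refined letters up to $j$. Along such a word, the covariate kernels of $\tilde{\mathbb P}$ therefore equal the empirical kernels of the original code, if we use the same convention on empty cells.

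The remaining treatment words have $\mathbb G$-probability at most $1/m_n$. So the two versions of (2) differ by at most $2\|\nu\|_\infty/m_n$, and $\hat\psi_n\to\psi$ almost surely.

**Part 2.** Choose $s<1$ such that the law of $\bar A(s)$ under $\mathbb G$ is not purely atomic. Let $E$ be the complement of its atoms, and put $\gamma=\mathbb G(E)>0$. There is a Borel function $W$ of $\bar a(s)$ that is uniform under $\mathbb G(\cdot\mid E)$.

Repeat the construction of B.2 with $I\subset(s,1)$, using $W=W(\bar A^0(s))$ in place of the baseline covariate. Off $E$, put $S=V=\infty$. On $E$, generate $S$ and $V$ from $W$ by conditional quantile transforms of two independent uniform variables, both independent of $A^0$. Let $U$ be the variable that generates $V$, and set
$$L_{\bar a}(t)=\mathbb 1\{\min(V(U,\bar a(s)),\zeta(\bar a))\le t\}.$$
This response is non-anticipating because $V>s$.

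The planned path $A^*$ is now independent of $U$. The pair $(U,S)$ depends on $A^0$ only through $\bar A^0(s)$, and the third case in Step 3 of B.2 arises only for $t>s$. That step therefore applies unchanged. It gives $\mathbb P\ge\mathbb P_{\mathbb G}/2$ and the bound on $\beta$.

Let $\mu$ be the law of $A^*$, so that $\mu\ge\mathbb G/2$. The observed data equal either $(\bar A^*,\bar L_{\bar A^*})$ or $(\bar A^0,\bar L_{\bar A^0})$. Hence
$$\mathbb P\le\mathbb P_\mu+\mathbb P_{\mathbb G}\le3\,\mathbb P_\mu,$$
and the study lies in $\mathcal M_{\rm dom}(\mathbb G)$.

The data again arise from $(W,\tau)\sim\xi$ through a fixed kernel. With probability $1-\gamma$, draw $A$ from $\mathbb G(\cdot\mid E^c)$ and put $L\equiv0$. Otherwise draw $A^0$ from $\mathbb G(\cdot\mid E,W)$ and proceed as in Step 4 of B.2.

The parameter equals $1-\gamma/2$ on $\Lambda_1$ and $1-3\gamma/5$ on $\Lambda_0$. Applying Lemma 2 to the event $\hat\psi_n>1-11\gamma/20$ shows that no estimator is consistent on both. ∎
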